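\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{pflow}{Proof of Proposition \ref{P1}}
\newproof{pfup}{Proof of Proposition \ref{P2}}
\newproof{pfmulti}{Proof of Lemma \ref{Lprep} for $n\geq 2$}
\newproof{pfone}{Proof of Lemma \ref{Lprep} for $n=1$}

\begin{document}
\begin{frontmatter}
\title{Polynomial cost of fast controls for some parabolic PDE with a quadratic gradient term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Dirichlet problem for $y_t-\Delta y=\phi(y)|\nabla y|^2+u\chi_\omega$, where $r\phi(r)$ is comparable to $|r|^{p+1}$ for large $|r|$ and $p>0$. Fix an initial state in $H_0^1\cap L^\infty$ that does not vanish identically outside $\overline\omega$. In dimension $n\geq2$, the least $L^\infty$ norm of a null control at time $T$ is shown to be of exact order $T^{-(p+2)/(p+1)}$ as $T\to0$, whereas it is exponential in $1/T$ for the heat equation. In dimension one, the exponent is the larger of $(p+2)/(p+1)$ and $4/3$. For $n=1$ and $p=2$ there is also a logarithmic correction, which we bound from both sides but do not determine.
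\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper deals with the size of the controls that drive to rest, in a short time, the system
\begin{equation}
\left\{
\begin{array}{rcll}
y_t-\Delta y & = & \phi(y)|\nabla y|^2+u\chi_\omega & \mbox{in } Q_T=\Omega\times(0,T),\\
y & = & 0 & \mbox{on } \partial\Omega\times(0,T),\\
y(\cdot,0) & = & y_0 & \mbox{in } \Omega.
\end{array}
\right. \label{E1}
\end{equation}
Here $\Omega\subset\mathbb R^n$ is a bounded connected open set of class $C^2$, $\chi_\omega$ is the indicator of a nonempty open set $\omega\subset\Omega$, and $\phi:\mathbb R\to\mathbb R$ is continuous. The cost of null controllability for the datum $y_0$ is
\[
\mathcal K(y_0,T)=\inf\{\|u\|_{L^\infty(Q_T)} : \mbox{(\ref{E1}) has a solution with } y(\cdot,T)=0\}.
\]

Fern\'andez \cite{Fer} proved that this cost is finite for every $T>0$ when the primitive of $\phi$ is bounded below. He takes a control $v$ for the heat equation, undoes the Cole--Hopf transformation $z=\varphi(y)$, and sets $u=v/\varphi'(y)$. Since $\varphi'$ is bounded below, his argument gives $\mathcal K(y_0,T)\leq e^{C/T}$ for small $T$, and we know of no better bound in the literature. However, $\varphi'(y)$ can be very large. We ask whether the gradient term can make fast controls essentially cheaper than they are for the heat equation, and by how much.

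The following results form the background of the question:
\begin{itemize}
\item for $\phi=0$ and $\Omega\not\subset\overline\omega$, the cost of fast controls lies between $e^{c/T}$ and $e^{C/T}$, see \cite{FI,Gui,Mil,Sei}. For data supported close to $\omega$, the constant $C$ can be taken small \cite{Ngu};
\item for slightly superlinear terms $f(y,\nabla y)$, global null controllability was obtained in \cite{DFGZ,FZ} from linear estimates with exponential cost. Controllability in arbitrarily small time has recently been proved for $f=\pm y\log^a(2+|y|)$ with $1<a<2$ in \cite{LeB}, and for the one-dimensional cubic source in \cite{LW};
\item for viscous Hamilton--Jacobi equations, which include $\phi=1$, the gradient term is an obstacle, and a positive waiting time may be needed \cite{PZ}.
\end{itemize}

Our main result is Theorem \ref{T1}. Suppose that $r\phi(r)$ is comparable to $|r|^{p+1}$ at infinity, with $p>0$, and that $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$ does not vanish identically outside $\overline\omega$. Then $\mathcal K(y_0,T)$ is of exact order $T^{-\kappa}$ as $T\to0$, where
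\begin{equation}
\kappa=\frac{p+2}{p+1}\ \mbox{ if } n\geq2,\qquad
\kappa=\max\left\{\frac{p+2}{p+1},\frac43\right\}\ \mbox{ if } n=1. \label{Ekappa}
\end{equation}
The only exception is $(n,p)=(1,2)$, where our two bounds carry different powers of $\log(1/T)$.

The reason is that, in the variable $z$, the control is multiplicative where $|z|$ is large. It can sustain an exponentially large source there, but not near the zeros of $z$. We use a source with about $1/T$ stripes of alternating sign, and show that the state stays away from zero on each stripe. When $n\geq2$, the stripes are obtained by sliding two combs into each other. When $n=1$, every sign change has to be created, and this uses a space-time area of order $\|u\|_\infty^{-3/2}$ at least. We prove that about $1/T$ sign changes are unavoidable, which explains the exponent $4/3$.

Going to rest through a large excursion is in the spirit of Coron's return method \cite{Cor}. Cancelling the low frequencies and letting the others decay is the strategy of Lebeau and Robbiano \cite{LR}. Localized sources of the form $z\log^a(2+|z|)$ were used in \cite{LS} for a different purpose, the control of blow-up.

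\section{Cost of null controls}

We work with the solutions of \cite{Fer}. Thus $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$, $u\in L^\infty(Q_T)$, and $y$ is a distributional solution in $L^2(0,T;H_0^1(\Omega))\cap L^\infty(Q_T)$ with $y_t\in L^2(Q_T)$. We write $S(t)$ for the Dirichlet heat semigroup and $\Gamma(x,t)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$. The positive constants $c$, $C$ may change from line to line. Neither they nor the meaning of ``$T$ small'' depend on $T$ or on the control. The notation $a\asymp b$ means $cb\leq a\leq Cb$.

Let $\Phi(r)=\int_0^r\phi$. Two assumptions will be used, the first being that of \cite{Fer}:
\begin{itemize}
\item[{\bf (H)}] $\phi$ is continuous and $\Phi$ is bounded below.
\item[{\bf (H$_p$)}] $\phi$ is continuous, $p>0$, and $r\phi(r)\asymp|r|^{p+1}$ for large $|r|$.
\end{itemize}
The second implies the first. Under {\bf (H)}, $\varphi(r)=\int_0^re^{\Phi}$ is a $C^2$ diffeomorphism of $\mathbb R$ with Lipschitz inverse, and $g=\varphi'\circ\varphi^{-1}$ is positive and $C^1$. As shown in \cite[Section 2]{Fer}, $y$ solves (\ref{E1}) if and only if $z=\varphi(y)$ is a bounded strong solution of
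\begin{equation}
z_t-\Delta z=f \mbox{ in } Q_T,\qquad z=0 \mbox{ on } \partial\Omega\times(0,T),\qquad z(\cdot,0)=z_0:=\varphi(y_0), \label{E2}
\end{equation}
with $f=u\chi_\omega g(z)$. Hence a control of norm at most $K$ amounts to a bounded source $f$, vanishing outside $\omega$, such that the solution of the linear problem (\ref{E2}) satisfies $|f|\leq Kg(z)$. Throughout, $R=\|z_0\|_\infty+1$.

Under {\bf (H$_p$)} we put
\[
q=\frac p{p+1},\qquad G(s)=(1+|s|)\log^q(e+|s|),
\]
so that $(p+2)/(p+1)=2-q$. We then have
\begin{equation}
\log|\varphi(r)|\asymp|r|^{p+1} \mbox{ for large } |r|,\qquad g\asymp G \mbox{ on } \mathbb R. \label{E3}
\end{equation}
Indeed, for large $r>0$ we have $\Phi(r)\asymp r^{p+1}$ and $\Phi(r)-\Phi(r/2)\geq cr^{p+1}$. Moreover,
\[
\int_{r/2}^re^\Phi\asymp r^{-p}\int_{r/2}^r\phi e^\Phi\asymp r^{-p}e^{\Phi(r)},\qquad \int_0^{r/2}e^\Phi\leq re^{\Phi(r/2)}.
\]
Therefore $\varphi'(r)\asymp r^p\varphi(r)$. Negative $r$ are treated in the same way, and (\ref{E3}) follows.

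\begin{theorem}\label{T1}
Assume {\bf (H$_p$)}. Let $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$ be nonzero on a subset of $\Omega\setminus\overline\omega$ of positive measure, and let $\kappa$ be given by (\ref{Ekappa}). There are $c,C,T_0>0$ such that, for $0<T\leq T_0$,
\[
cT^{-\kappa}\leq\mathcal K(y_0,T)\leq CT^{-\kappa}\qquad\mbox{if } (n,p)\neq(1,2),
\]
and
\[
cT^{-4/3}\log^{2/3}(1/T)\leq\mathcal K(y_0,T)\leq CT^{-4/3}\log^2(1/T)\qquad\mbox{if } (n,p)=(1,2).
\]
\end{theorem}

\begin{proof}
The lower bounds follow from Proposition \ref{P1} below, since $|\varphi^{-1}(\pm e^{c/T})|\asymp T^{-1/(p+1)}$ by (\ref{E3}). The upper bounds are Proposition \ref{P2} with $\hat z_0=0$. \qed
\end{proof}

Among the examples of \cite{Fer} are the polynomials of odd degree $p$ with positive leading coefficient. Theorem \ref{T1} gives the exact order of the cost for all of them. For $\phi(y)=y$ it is $T^{-3/2}$ in every dimension. For $\phi(y)=y^3$ it is $T^{-5/4}$ if $n\geq2$ and $T^{-4/3}$ if $n=1$.

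\begin{remark}
Condition {\bf (H)} alone does not give a polynomial cost. For $\phi(y)=e^y$, the remaining example of \cite{Fer}, one has $|\varphi(r)|\leq|r|$ when $r\leq0$. By Proposition \ref{P1}(a), the cost is then at least $e^{c/T}$ if $y_0>0$ on a subset of $\Omega\setminus\overline\omega$ of positive measure. Some condition on $y_0$ is also needed in Theorem \ref{T1}: if $y_0\in C_c^\infty(\omega)$, the trajectory $(1-t/T)y_0$ costs only $O(1/T)$.
\end{remark}

\section{Lower bounds}

\begin{proposition}\label{P1}
Assume {\bf (H)}. Let $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $\varsigma\in\{-1,1\}$ be such that $\varsigma y_0>0$ on a subset of $\Omega\setminus\overline\omega$ of positive measure. Then, for small $T$:
\begin{itemize}
\item[(a)] $\mathcal K(y_0,T)\geq|\varphi^{-1}(-\varsigma e^{c/T})|/(2T)$;
\item[(b)] if $n=1$, then $\mathcal K(y_0,T)\geq cT^{-4/3}$;
\item[(c)] if $n=1$ and {\bf (H$_2$)} holds, then $\mathcal K(y_0,T)\geq cT^{-4/3}\log^{2/3}(1/T)$.
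\end{itemize}
\end{proposition}

We say that a function of one variable has $N$ \emph{alternations of size} $a$ if it has alternating signs and modulus at least $a$ at some points $x_1<\dots<x_N$. The first lemma limits the number of alternations that a bounded control can create.

\begin{lemma}\label{Lfew}
Let $n=1$ and let $z$ be a bounded solution of (\ref{E2}) with $|f|\leq Kg(z)$. Suppose that $z(\cdot,t_*)$ has $N$ alternations of size $2^IR$, for some $t_*\leq T$ and some integer $I\geq1$. Then
\[
N\sum_{i=1}^I\left(\frac{2^iR}{g_i}\right)^{3/2}\leq2|\Omega|T(8K)^{3/2},\qquad\mbox{where } g_i=\max_{|s|\leq2^iR}g(s).
\]
\end{lemma}

\begin{proof}
The function $z$ is continuous on the rectangle $\overline\Omega\times[0,t_*]$. To each point of alternation we assign the component of $\{|z|>R\}$, in this rectangle, that contains it. In the resulting sequence of components, consecutive terms are different. There is no subsequence $D,D',D,D'$ with $D\neq D'$, because two paths in a rectangle that join interlaced points of one side must meet. Such a sequence with $s$ different terms has length at most $2s-1$, see \cite{DS}. So at least $N/2$ different components occur.

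Let $D$ be one of them, say with $z>R$ on $D$. It meets neither the bottom nor the lateral sides of the rectangle. Put $t_0=0$ and, for $1\leq i\leq I$, let $t_i$ be the first time at which $z$ reaches $2^iR$ in $D$. The open sets
\[
D_i=\{(x,t)\in D: t_{i-1}<t<t_i,\ z(x,t)>2^{i-1}R\}
\]
are disjoint. We have $|f|\leq Kg_i$ in $D_i$, and $z=2^{i-1}R$ on $\partial D_i\cap\{t<t_i\}$.

Let $h$ be the space-time convolution of $f\chi_{D_i}$ with $\Gamma$. Separating the time lags smaller and larger than $\tau=|D_i|^{2/3}$, we get
\[
\|h\|_\infty\leq Kg_i(\tau+|D_i|\tau^{-1/2})=2Kg_i|D_i|^{2/3}.
\]
Since $z-h$ is caloric in $D_i$, the maximum principle gives $z\leq2^{i-1}R+2\|h\|_\infty$ there. But $z=2^iR$ at some point of $\overline{D_i}$. Hence $|D_i|\geq(2^iR/(8Kg_i))^{3/2}$. It remains to sum over $i$ and over the components, whose total area is at most $|\Omega|T$. \qed
\end{proof}

The second lemma says that a caloric function which decays fast has many alternations. As in the classical Sturm--Hurwitz theorem, we test against a trigonometric polynomial with the same sign changes.

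\begin{lemma}\label{Lmany}
There are absolute constants $\delta\in(0,1)$ and $c_0,m_0>0$ with the following property. Let $m\geq m_0$, and let $w(\xi,s)$ be real and caloric near $[-m,m]^2$. Assume that $w(0,0)=1$ and that $|w(\xi,s)|\leq e^{\delta m-s}$ on this square. Then $w(\cdot,0)$ has at least $c_0m$ alternations of size $e^{-m}$ in $[-m,m]$.
\end{lemma}

\begin{proof}
Take $\delta\leq1/256$, $m$ large and $b=\delta m$. Let $N+1$ be the largest number of alternations of size $e^{-m}$. We may assume $N\leq m/8$. There are $\xi_1,\dots,\xi_N\in(-m,m)$ and a sign such that
\[
P(\xi)=\pm\prod_{j=1}^N\sin\frac{\xi-\xi_j}m
\]
satisfies $w(\xi,0)P(\xi)\geq0$ whenever $|\xi|\leq m$ and $|w(\xi,0)|\geq e^{-m}$.

We first bound $wP$ from above. Write $P=\sum c_\nu e^{i\nu\xi}$, with $|\nu|\leq1/8$ and $\sum|c_\nu|\leq1$. The function
\[
\Theta(\xi,s)=\sum_\nu c_\nu\sqrt{\frac{2m}{2m-s}}\exp\left(-2\nu^2m-\frac{(\xi-4i\nu m)^2}{4(2m-s)}\right)
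\]
solves $\Theta_s+\Theta_{\xi\xi}=0$, with $\Theta(\xi,0)=P(\xi)e^{-\xi^2/8m}$. On $[-m,m]\times[0,m]$ it satisfies $|\Theta|+|\Theta_\xi|\leq3e^{m/32-\xi^2/8m}$. Let $\eta\in C_c^\infty(-m,m)$ be the dilation of a fixed cutoff, with $0\leq\eta\leq1$ and $\eta=1$ for $|\xi|\leq3m/4$. Integrating the identity
\[
\frac d{ds}\int\eta w\Theta\,d\xi=\int w(\eta''\Theta+2\eta'\Theta_\xi)\,d\xi
\]
over $(0,m)$, we find
\[
\left|\int\eta\,w(\xi,0)Pe^{-\xi^2/8m}d\xi\right|\leq Cme^{\delta m}\left(e^{-31m/32}+e^{-5m/128}\right)\leq e^{-m/32}.
\]
The negative part of the integrand is at most $e^{-m}$. Consequently,
\begin{equation}
\frac1{2b}\int_{-b}^b|w(\xi,0)P(\xi)|\,d\xi\leq e^{b-m/32}. \label{E4}
\end{equation}

We next bound this mean from below. For $|\zeta|\leq2b$, Duhamel's formula for $\eta w$ reads
\begin{align*}
w(\zeta,0)={}&\int\Gamma(\zeta-\xi,b)\eta(\xi)w(\xi,-b)\,d\xi\\
&+\int_0^b\!\!\int\left[\eta''(\xi)\Gamma(\zeta-\xi,s)-2\eta'(\xi)\Gamma_x(\zeta-\xi,s)\right]w(\xi,-s)\,d\xi\,ds.
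\end{align*}
The right-hand side extends holomorphically to the disc $|\zeta|<2b$. In both integrals $|w|\leq e^{2b}$. In the first, $|\Gamma(\zeta-\xi,b)|\leq e^b\Gamma(\operatorname{Re}\zeta-\xi,b)$. In the second, $\operatorname{Re}(\zeta-\xi)^2\geq m^2/4$, so that $|\Gamma|+|\Gamma_x|\leq C/m$. Hence $|w(\zeta,0)|\leq e^{4b}$ in the disc.

By the Poisson--Jensen formula, $4b-\log|w(\cdot,0)|$ is the sum of a nonnegative harmonic function and of Green functions of the disc. The mean of each summand over $[-b,b]$ is at most an absolute constant times its value at $0$. This follows from Harnack's inequality, except for Green functions with pole in $|\zeta|\leq3b/2$. For these, the mean is bounded and the value at $0$ is at least $\log(4/3)$. As $w(0,0)=1$, the mean of $\log|w(\cdot,0)|$ over $[-b,b]$ is at least $-C_0b$, with $C_0$ absolute.

Finally, $|\sin x|\geq|x|/3$ for $|x|\leq2$, and the mean of $\log|\xi-\xi_j|$ over $[-b,b]$ is at least $\log b-1$. Jensen's inequality and (\ref{E4}) now give
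\[
-C_0b-N\log(3e/\delta)\leq b-m/32.
\]
We conclude by choosing $\delta$ so that also $(C_0+1)\delta\leq1/64$. \qed
\end{proof}

\begin{pflow}
Let $u$ be a null control and $K=\|u\|_\infty$. We treat $\varsigma=1$, the other case being symmetric.

(a) Choose a Lebesgue point of $z_0$ in $\Omega\setminus\overline\omega$ where $z_0>0$. Translations and parabolic dilations preserve the equation, and only multiply $T$ and $u$ by constants. So we may assume that this point is $0$ and that $[-1,1]^n\subset\Omega\setminus\overline\omega$.

Let $M$ be the supremum of the negative part of $z$ on $(-\frac12,\frac12)^n\times(0,T)$. In this cylinder $z-S(t)z_0$ is caloric, and it vanishes at $t=0$. By comparison, with $\beta=1/(4T)$,
\[
z-S(t)z_0\geq-2(M+R)e^{\beta^2t-\beta/2}\sum_{i=1}^n\cosh(\beta x_i).
\]
At the point $(0,T)$ this gives $(S(T)z_0)(0)\leq2n(M+R)e^{-1/(16T)}$. The left-hand side tends to $z_0(0)>0$, so for small $T$
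\begin{equation}
M\geq e^{1/(20T)}. \label{E5}
\end{equation}
On the other hand, $\varphi(\pm(\|y_0\|_\infty+Kt))$ solves $\zeta'=\pm Kg(\zeta)$, and $g$ is locally Lipschitz. The comparison principle yields $|y|\leq\|y_0\|_\infty+KT$. Together with (\ref{E5}), this proves (a).

(b) and (c). Let $n=1$, $\lambda=1/(120T)$, and
\[
\psi(x,t)=-\lambda\log(1-x^2)+\lambda(1-t/T).
\]
The function $|z|e^{-\psi}$ attains its maximum $M_1$ over $(-1,1)\times[0,T]$ at some point $(x_0,t_0)$. By (\ref{E5}), $M_1\geq e^{4\lambda}$.

If $t_0\geq T/2$, let $Z$ be $z$ extended by zero to $t>T$. Otherwise, let $Z$ be $z-S(t)z_0$ extended by zero to $t<0$. In both cases $Z$ is caloric for $|x|<1$ and $|t-t_0|<T/2$. Since $\psi\geq0$ for $t\leq T$, we have there, for small $T$,
\[
|Z|\leq2M_1e^\psi,\qquad|Z(x_0,t_0)|\geq\tfrac12M_1e^{\psi(x_0,t_0)}.
\]

Now put $\beta=\psi_x(x_0,t_0)$, $k=(\beta^2+\lambda/T)^{1/2}$ and $m=\delta\lambda/100$. From $1/T\geq\lambda$ we get $k\geq\lambda/(1-x_0^2)$. For $|\xi|,|s|\leq m$, the number $h=\xi/k-2\beta s/k^2$ satisfies $|h|\leq3m/k\leq(1-x_0^2)/4$. Moreover, $|s|/k^2\leq T/100$. By Galilean invariance,
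\[
w(\xi,s)=\frac{Z(x_0+h,\,t_0+s/k^2)}{Z(x_0,t_0)}\exp\left(-\frac{\beta\xi}k+\frac{\beta^2s}{k^2}\right)
\]
is caloric near $[-m,m]^2$, and $w(0,0)=1$. Between $x_0$ and $x_0+h$ we have $\psi_{xx}\leq16\lambda/(1-x_0^2)^2\leq16k^2/\lambda$. Taylor's formula gives
\[
\log\frac{|w|}4\leq\beta h+\frac{72m^2}\lambda-\frac{\lambda s}{Tk^2}-\frac{\beta\xi}k+\frac{\beta^2s}{k^2}=0.72\,\delta m-s.
\]
So Lemma \ref{Lmany} applies for small $T$. It follows that $Z(\cdot,t_0)$ has at least $c_0m$ alternations of size $\frac12e^{4\lambda-2m}$. Hence $z(\cdot,t_0)$ has at least $c/T$ alternations of size $e^\lambda$.

Lemma \ref{Lfew} with $I=1$ gives $K^{3/2}\geq cT^{-2}$, which is (b). Under {\bf (H$_2$)}, (\ref{E3}) gives $(2^iR/g_i)^{3/2}\geq c/i$. Taking the largest $I$ with $2^IR\leq e^\lambda$, we obtain $K^{3/2}\geq cT^{-2}\log(1/T)$, which is (c). \qed
\end{pflow}

\section{Upper bounds}

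Set $\mathcal C(T)=T^{-\kappa}$ if $(n,p)\neq(1,2)$, and $\mathcal C(T)=T^{-4/3}\log^2(1/T)$ otherwise. In all cases $\mathcal C(T)\geq T^{q-2}$ for small $T$. We prove somewhat more than is needed for Theorem \ref{T1}.

\begin{proposition}\label{P2}
Assume {\bf (H$_p$)} and let $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$. There are $C,T_0>0$, depending on $y_0$ only through a bound for $\|y_0\|_\infty$, with the following property. If $T\leq T_0$ and $\|\hat z_0\|_{L^2(\Omega)}\leq e^{1/T}$, then some control with $\|u\|_\infty\leq C\,\mathcal C(T)$ gives $\varphi(y(\cdot,T))=S(T)\hat z_0$.
\end{proposition}

After a translation and a parabolic dilation, we may assume that $\omega$ contains the ball $B(0,r_n)$, where $r_n\geq10n$ is a large constant depending only on $n$. Let $(e_i)$ be an orthonormal basis of Dirichlet eigenfunctions, with eigenvalues $\lambda_i$. Let $V_\Lambda$ be the span of those with $\lambda_i\leq\Lambda^2$. We use two results of Apraiz, Escauriaza, Wang and Zhang:
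\begin{itemize}
\item[(F1)] If $E^*\subset B(0,1)$ is measurable and $|E^*|\geq c_*>0$, then $\|h\|_{L^2(\Omega)}\leq Ce^{C\Lambda}\|h\|_{L^1(E^*)}$ for all $h\in V_\Lambda$, with $C=C(\Omega,c_*)$. See \cite[Theorems 3 and 5]{AEWZ}.
\item[(F2)] For $\tau\leq1$, the heat equation can be driven from any $w_0\in L^2(\Omega)$ to zero in time $\tau$ by a source supported in $\omega$ and bounded by $e^{C_2/\tau}\|w_0\|_{L^2}$, with $C_2=C_2(\Omega)$. This is the dual form of \cite[Theorem 1 and Remark 2]{AEWZ}.
\end{itemize}

Given a positive integer $N$, we call a function $z_1$ \emph{$N$-prepared} if $\|z_1\|_\infty\leq2$ and
\begin{itemize}
\item for $n\geq2$: $\pm z_1\geq1/2$ on $\{x\in[-2,2]^n:\pm x_2\geq1/4\}$, for both signs;
\item for $n=1$: $(-1)^jz_1(x)\geq1/2$ whenever $|x-j/N|\leq3/(8N)$, $j\in\mathbb Z$, $|j|\leq N$.
\end{itemize}
The next lemma concerns only the linear heat equation. Starting from a prepared state, it prescribes the low frequencies by means of a source that is dominated pointwise by the state.

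\begin{lemma}\label{Lamp}
There are constants $L,C_1\geq1$, depending only on $\Omega$, with the following property. Let $\Lambda\geq1$, $N\geq C_1\Lambda$ and $\mu=LN$. Let $z_1$ be $N$-prepared, and let $\|\hat z\|_{L^2}\leq1$. Then there is a bounded source $f$, supported in $\omega$, such that the Dirichlet solution of $z_t-\Delta z=f$ on $(0,5/\mu)$ with $z(0)=z_1$ satisfies:
\begin{itemize}
\item[(i)] $|z|\geq1/C_1$ and $|f|\leq C_1\mu^2|z|$ wherever $f\neq0$;
\item[(ii)] $z(5/\mu)-\hat z$ is orthogonal to $V_\Lambda$ and has $L^2$ norm at most $C_1e^{6\mu}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the source.} For $|j|\leq N$ consider the stripes
\[
E_j=\{x_1:|x_1-j/N|\leq1/(4N)\}\times[-1,1]^{n-1}.
\]
Let $E$ be their union, $\sigma=\sum_j(-1)^j\chi_{E_j}$, and $b(x)=e^{-Nx_1^2}$. The active part of a stripe is
\[
E_j(t)=\{x\in E_j:(-1)^jx_2\geq1/2-\mu t\}\ \mbox{ if } n\geq2,\qquad E_j(t)=E_j\ \mbox{ if } n=1.
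\]
The union $E(t)$ of the active parts equals $E$ for $t\geq2/\mu$. We take $f=f_1+f_2$, where
\[
f_1=\mu^2e^{\mu^2t}\sigma\chi_{E(t)},\qquad f_2=\mu^2e^{2\mu^2t-4\mu}(\sigma b+d)\chi_{\{t>2/\mu\}}.
\]
The correction $d=d(x)$ is chosen in Step 3. It will vanish outside $E$ and satisfy $|d|\leq b/2$.

Put $W(x,t)=e^{\mu^2t}+b(x)e^{2\mu^2t-4\mu}$. For any such $d$, the source vanishes outside $E(t)$, and
\begin{equation}
\tfrac12\mu^2W\leq\sigma f\leq2\mu^2W\quad\mbox{on } E(t). \label{E6}
\end{equation}
Furthermore, for $x,x'\in E$ and $\tau\geq0$,
\begin{equation}
e^{-3N|x-x'|-2\mu^2\tau}\leq\frac{W(x',t-\tau)}{W(x,t)}\leq e^{3N|x-x'|-\mu^2\tau}. \label{E7}
\end{equation}

\emph{Step 2: proof of (i).} Fix $x\in E_j(t)$. Write $z=S(t)z_1+z'+z''$, where $z'$ and $z''$ are the Duhamel integrals of $f\chi_{E_j}$ and $f\chi_{E\setminus E_j}$. Different stripes are at distance at least $L/(2\mu)$, and the Dirichlet heat kernel is at most $\Gamma$. For $L\geq6$, (\ref{E6}) and (\ref{E7}) give $|z''(x,t)|\leq\varepsilon(L)W(x,t)$, where
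\[
\varepsilon(L)=2\int_{|\xi|\geq L/2}e^{|\xi|/2}\int_0^\infty e^{-\tau}\Gamma(\xi,\tau)\,d\tau\,d\xi.
\]
The inner integral is the kernel of $(1-\Delta)^{-1}$, which is $O(e^{-|\xi|})$ at infinity. So $\varepsilon(L)\to0$ as $L\to\infty$.

We always have $(-1)^jz'\geq0$. If $t\geq\mu^{-2}$, the box $E_j(t-\mu^{-2})$ contains a cube of side $1/\mu$ lying in $B(x,(2+\sqrt n)/\mu)$. For time lags in $[\mu^{-2}/2,\mu^{-2}]$ and $L$ large, the Dirichlet heat kernel between $x$ and this cube is at least $\Gamma/2$. Using (\ref{E6}) and (\ref{E7}) again,
\[
(-1)^jz'(x,t)\geq c_nW(x,t)\qquad\mbox{for } t\geq\mu^{-2},
\]
with $c_n$ depending only on $n$. Fix $\tau_*\geq1$ such that $c_ne^{\tau_*}\geq8$.

If $t\geq\tau_*/\mu^2$, then $|S(t)z_1|\leq2\leq c_nW/4$. Hence $(-1)^jz\geq c_nW/2$ at $(x,t)$, for $L$ large.

If $t\leq\tau_*/\mu^2$ and $L\geq8\tau_*$, then $W\leq2e^{\tau_*}$, and $(-1)^jz_1\geq1/2$ in $B(x,L/(8\mu))$. After a parabolic dilation by $\mu$, this ball has radius $L/8$ and the time is at most $\tau_*$. Comparison in the ball therefore gives $(-1)^j(S(t)z_1)(x)\geq3/8$ for $L$ large. So $(-1)^jz(x,t)\geq3/8-2\varepsilon(L)e^{\tau_*}\geq1/4$, again for $L$ large.

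We fix such an $L$. Then $|z|\geq cW\geq c$ on $E(t)$ for all $t$, and (i) follows from (\ref{E6}).

\emph{Step 3: proof of (ii).} We first show that $\sigma b$ has very small low frequencies:
\begin{equation}
\left|\int_\Omega\sigma bh\,dx\right|\leq CNe^{C\Lambda-N}\|h\|_{L^2},\qquad h\in V_\Lambda. \label{E8}
\end{equation}
If $h=\sum h_ie_i$, the function $\sum h_i\cosh(\sqrt{\lambda_i}\,s)e_i(x)$ is harmonic in $\Omega\times\mathbb R$. Its $L^2$ norm for $|s|<r_n$ is at most $Ce^{r_n\Lambda}\|h\|_{L^2}$. Since $r_n$ is large, the interior estimates for harmonic functions show that $h(\cdot,x')$ extends holomorphically to $|x_1|\leq3$ for each $x'\in[-1,1]^{n-1}$, with modulus at most $Ce^{C\Lambda}\|h\|_{L^2}$.

Let $F(x_1)=e^{-Nx_1^2}h(x_1,x')$ and $|s|\leq1/(4N)$. By the residue theorem,
\[
\sum_{|j|\leq N}(-1)^jF(s+j/N)=\oint\frac{F(s+\zeta/N)}{2i\sin\pi\zeta}\,d\zeta,
\]
where the contour bounds the rectangle $|\operatorname{Re}\zeta|\leq N+1/2$, $|\operatorname{Im}\zeta|\leq N$. On the contour,
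\[
\left|\frac{e^{-N(s+\zeta/N)^2}}{\sin\pi\zeta}\right|\leq4\exp\left(-\frac{(\operatorname{Re}\zeta+Ns)^2}N-(\pi-1)|\operatorname{Im}\zeta|\right)\leq4e^{-N}.
\]
Integration in $s$ and $x'$ gives (\ref{E8}).

Let $Z_1$ and $Z_2$ be the Duhamel integrals of $f_1$ and $f_2$ at time $5/\mu$. Then $|Z_1|\leq e^{5\mu}$. For $\lambda_i\leq\Lambda^2\leq\mu^2$ we have
\[
\langle Z_2,e_i\rangle=m_i\langle\sigma b+d,e_i\rangle,\qquad m_i=\frac{\mu^2(e^{6\mu}-e^{-3\lambda_i/\mu})}{2\mu^2+\lambda_i}\geq\frac{e^{6\mu}}4.
\]
The orthogonality in (ii) thus means that, for these $i$,
\[
\langle d,e_i\rangle=\alpha_i:=-\langle\sigma b,e_i\rangle-m_i^{-1}\langle S(5/\mu)z_1+Z_1-\hat z,e_i\rangle.
\]
By (\ref{E8}), and since $\mu\geq N$, we have $(\sum\alpha_i^2)^{1/2}\leq CNe^{C\Lambda-N}$.

The measure of $E^*=E\cap B(0,1/2)$ is bounded below independently of $N$. By (F1), the functional $\sum h_ie_i\mapsto\sum\alpha_ih_i$ on $V_\Lambda$ has norm at most $CNe^{C\Lambda-N}$ with respect to $L^1(E^*)$. The Hahn--Banach theorem provides $d$, vanishing outside $E^*$, with the required moments and with $\|d\|_\infty\leq CNe^{C\Lambda-N}$. As $b\geq e^{-N/4}$ on $E^*$, we have $|d|\leq b/2$ if $C_1$ is large. Then $|Z_2|\leq e^{6\mu}$, and the norm bound in (ii) follows. \qed
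\end{proof}

It remains to reach a large multiple of a prepared state.

\begin{lemma}\label{Lprep}
Assume {\bf (H$_p$)} and fix $C_*\geq1$. For small $T$ and every odd $N\in[1/T,C_*/T]$, there are $t_1\leq T/4$ and a continuous function $\bar z$ on $\mathbb R^n\times[0,t_1]$, smooth on each of finitely many closed time intervals covering $[0,t_1]$, such that:
\begin{itemize}
\item $\bar z$ vanishes at $t=0$ and for $x\notin[-3,3]^n$;
\item $|\bar z_t-\Delta\bar z|\leq C\,\mathcal C(T)G(\bar z)$;
\item $e^{-1/T}\bar z(\cdot,t_1)+w$ is $N$-prepared whenever $\|w\|_\infty\leq1/2$.
\end{itemize}
\end{lemma}

In every dimension we shall use the function $\mathcal E(Y)=\exp((1+Y)^{p+1})-e$, for $Y\geq0$. Since $G(\mathcal E(Y))=(1+\mathcal E(Y))(1+Y)^p$, any smooth $Y(x,t)\geq0$ satisfies
\begin{equation}
|(\partial_t-\Delta)\mathcal E(Y)|\leq C\left(|Y_t|+|\Delta Y|+(1+Y)^p|\nabla Y|^2\right)G(\mathcal E(Y)). \label{E9}
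\end{equation}
Define $A_*$ by $\mathcal E(A_*)=e^{1/T}$, so that $A_*\asymp T^{q-1}$. Fix also a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$.

\begin{pfmulti}
Take smooth functions $0\leq\rho_\pm\leq1$, compactly supported in $(-3,3)^n\cap\{\pm x_2>0\}$ and equal to $1$ on $[-2,2]^n\cap\{\pm x_2\geq1/4\}$. Put $t_1=T/4$ and
\[
Y_\pm=A_*\theta(4t/T)\rho_\pm(x),\qquad\bar z=\mathcal E(Y_+)-\mathcal E(Y_-).
\]
The two terms have disjoint supports. The parenthesis in (\ref{E9}) is at most $C(A_*/T+A_*^{p+2})\leq CT^{q-2}$, and the lemma follows. \qed
\end{pfmulti}

The case $n=1$ is proved in the next section.

\begin{pfup}
Let $\Lambda=\ell/T$, with a constant $\ell\geq20$ to be chosen. Let $N$ be the least odd integer with $N\geq C_1\Lambda$, and put $\mu=LN$. We define the source on four consecutive time intervals.

On $[0,t_1]$ we take $z=S(t)z_0+\bar z$, with $\bar z$ from Lemma \ref{Lprep}. Since $|z-\bar z|\leq R$, we have $G(\bar z)\leq CG(z)$. Thus $|f|\leq C\,\mathcal C(T)G(z)$. For small $T$, the function $e^{-1/T}z(t_1)$ is $N$-prepared.

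On $[t_1,t_2]$, where $t_2=t_1+5/\mu\leq T/2$, we apply Lemma \ref{Lamp} to $e^{-1/T}z$, with $\hat z=e^{-1/T}S(t_2)\hat z_0$. By (i),
\[
\frac{|f|}{G(z)}\leq\frac{C_1\mu^2}{\log^q(e^{1/T}/C_1)}\leq CT^{q-2}.
\]

On $[t_2,3T/4]$ we take $f=0$. By (ii), and since $N\leq2C_1\Lambda$,
\[
\|z(3T/4)-S(3T/4)\hat z_0\|_{L^2}\leq C_1\exp\left(\frac{1+12LC_1\ell-\ell^2/4}T\right).
\]
We fix $\ell$, depending only on $\Omega$, so that this is at most $e^{-4C_2/T}$ for all $T\leq1$.

On $[3T/4,T]$, (F2) provides a source with $|f|\leq1\leq G(z)$ that drives $z-S(t)\hat z_0$ to zero.

The resulting source is bounded and supported in $\omega$. By (\ref{E3}), it satisfies $|f|\leq C\,\mathcal C(T)g(z)$. So $u=f/g(z)$ is the required control. \qed
\end{pfup}

\section{Creation of sign changes in dimension one}

We must create about $1/T$ sign changes, and by Lemma \ref{Lfew} there is little room to waste. Zeros will be created where the state is small, and then compressed where it is large, so that the same space can be used again. This is repeated over many scales.

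We first work on the whole line, with a source of normalized size. A \emph{motion} is a continuous function $\zeta(x,t)$, compactly supported in $x$ and piecewise smooth in time as in Lemma \ref{Lprep}, such that
\[
|\zeta_t-\zeta_{xx}|\leq C_pG(\zeta).
\]
Here $C_p$ is a sufficiently large constant depending only on $p$. Motions can be concatenated in time, and motions on nonoverlapping intervals can be added, with no change of $C_p$.

Fix a smooth odd nondecreasing function $H$, with $H(s)=s$ for $|s|\leq1/4$ and $H(s)=1$ for $s\geq3/4$. Let $\nu\geq1$ and $A=\nu^{2/p}$. Let $m$ be even, and let $\xi_1<\dots<\xi_m$ have gaps at least $2/\nu$. The \emph{packet} of frequency $\nu$ with these zeros is
\[
\mathcal E(Y(x))\prod_{i=1}^mH(\nu(x-\xi_i)),\qquad Y(x)=A\,\theta\left(2+\frac{x-\xi_1}{A\nu}\right)\theta\left(2+\frac{\xi_m-x}{A\nu}\right).
\]
We say that it \emph{occupies} the interval $[\xi_1-2A\nu,\xi_m+2A\nu]$. Its envelope $Y$ vanishes outside this interval and equals $A$ on $[\xi_1-1,\xi_m+1]$. It satisfies $|Y'|+|Y''|\leq C/\nu$. By convention, the packet with no zeros is the function $0$.

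\begin{lemma}\label{Lmoves}
Each of the following operations is realized by a motion, supported in the convex hull of the intervals occupied at its beginning and at its end.
\begin{itemize}
\item[(a)] Creating from $0$ any packet of frequency $1$, in time $1$.
\item[(b)] Changing a packet of frequency $\nu$ into another with the same frequency and number of zeros, in any time $\tau\geq1+D/\nu$, where $D$ is the largest displacement of a zero. In particular, a packet can be kept at rest.
\item[(c)] Merging one or more packets, which have frequencies in $[\nu/4,\nu]$ and occupy nonoverlapping intervals, into the packet of frequency $\nu$ having all their zeros, in time $\nu^{2/p}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), multiply the packet by $\theta(t)$ and use $G\geq1$.

For (b) and (c), we define an envelope $Y(x,t)$, zeros $\xi_i(t)$, and a frequency $\nu_i(t)$ for each zero. In (b), we interpolate linearly between the initial and final zeros with parameter $\theta(t/\tau)$, and we use the corresponding envelope. In (c), the zeros are fixed. With parameter $\theta(t/\nu^{2/p})$, we interpolate linearly between the sum of the initial envelopes and the final envelope, and also between the initial and final frequency of each zero.

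In both cases the layers $|x-\xi_i|<1/\nu_i$ are disjoint, and on each of them $Y$ equals a function $A_i(t)\geq1$. Direct differentiation gives, with constants depending only on $p$,
\begin{equation}
\begin{gathered}
|Y_t|+|Y_{xx}|+(1+Y)^pY_x^2\leq C,\qquad A_i^p\asymp\nu_i^2,\\
|A_i'|+|A_i''|\leq C,\qquad|\xi_i'|+|\xi_i''|+|\nu_i'|+|\nu_i''|\leq C\nu_i.
\end{gathered} \label{E10}
\end{equation}

The profile has to be corrected near the zeros, where the control is weak. (Moving a zero by prescribing the second derivative there is a device used in \cite{CFK}.) Fix $\eta\in C_c^\infty(-1,1)$ with $\eta(s)=s$ for $|s|\leq1/4$. Put $a_i=\mathcal E(A_i)$, $s_i=\nu_i(x-\xi_i)$, and
\[
\zeta=\mathcal E(Y)\prod_iH(s_i)e^{\beta_i\eta(s_i)+\gamma_i\eta(s_i)^2},
\]
where
\[
\beta_i=-\frac{\xi_i'}{2\nu_i},\qquad\gamma_i=\frac1{6\nu_i^2}\left(\frac{a_i'}{a_i}+\frac{\nu_i'}{\nu_i}+\frac{(\xi_i')^2}4\right).
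\]
The coefficients $\beta_i$ and $\gamma_i$ vanish at both ends of the time interval, and each packet has an even number of zeros. So $\zeta$ has the right initial and final values. The first two derivatives of $\log\mathcal E(A)$ are $O(A^p)$ for $A\geq1$. Hence, by (\ref{E10}), the quantities $a_i'/(a_i\nu_i^2)$, $\beta_i$, $\gamma_i$, $\beta_i'$ and $\gamma_i'$ are bounded.

Outside the layers, $\zeta=\pm\mathcal E(Y)$, and the required inequality follows from (\ref{E9}) and (\ref{E10}). In a layer, dropping the index, $\zeta=\pm aU(s,t)$ with $|U|\geq c|s|$, and
\[
\pm\frac{\zeta_t-\zeta_{xx}}a=\frac{a'}aU+\left(\frac{\nu'}\nu s-\nu\xi'\right)U_s+U_t-\nu^2U_{ss}.
\]
The right-hand side is $O(\nu^2)$, together with its first two derivatives in $s$. Since $U=s+\beta s^2+(\gamma+\beta^2/2)s^3+O(s^4)$, its Taylor polynomial of degree one is
\[
-\nu\xi'-2\nu^2\beta+\left(\frac{a'}a+\frac{\nu'}\nu-2\beta\nu\xi'-6\nu^2\gamma-3\nu^2\beta^2\right)s=0.
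\]
Therefore $|\zeta_t-\zeta_{xx}|\leq Ca\nu^2s^2\leq C\nu^2|s||\zeta|$. If $|s|\leq\nu^{-2}$, this is at most $CG(\zeta)$. If $|s|\geq\nu^{-2}$, then $|\zeta|\geq ca\nu^{-2}$, so $\log^q(e+|\zeta|)\geq cA^p\geq c\nu^2$, and the same bound holds. \qed
\end{proof}

By repeating (c), the frequency of a single packet can be raised to any larger value $\nu$ in time $C\nu^{2/p}$. We now combine the three operations.

\begin{lemma}\label{Lhier}
Let $\varepsilon_0,\dots,\varepsilon_J\in(0,1]$ satisfy $\sum\varepsilon_j\leq M$ and $2^{-1/2}\leq\varepsilon_{j+1}/\varepsilon_j\leq2^{1/2}$. Put
\[
\nu_j=\frac{2^j}{\varepsilon_j},\qquad A_j=\nu_j^{2/p},\qquad d_j=\frac{A_j\nu_j}{\varepsilon_j},\qquad\Sigma=\sum_{j=0}^J2^{J-j}\frac{A_j}{\varepsilon_j}.
\]
There are $c_3,C_3>0$, depending only on $p$ and $M$, with the following property. If $X\geq C_3d_J$ and $m\leq c_32^JX$ is even, then some packet of frequency $\nu_J$ with $m$ zeros is reached from $0$, in time at most $C_3\Sigma$, by a motion supported in $[0,X]$.
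\end{lemma}

\begin{proof}
Define $m_0=2\lceil d_0\rceil$, $\ell_0=4m_0$ and, recursively,
\[
k_j=\lceil d_{j+1}/\ell_j\rceil,\qquad m_{j+1}=2k_jm_j,\qquad\ell_{j+1}=(1+10\varepsilon_{j+1})k_j\ell_j.
\]
We have $1\leq\nu_{j+1}/\nu_j\leq4$, $d_{j+1}\geq2^{1/p}d_j$ and $\ell_{j+1}\leq(1+10\varepsilon_{j+1})(d_{j+1}+\ell_j)$. Since $\prod(1+10\varepsilon_j)\leq e^{10M}$, it follows that
\begin{equation}
\ell_j\leq Cd_j,\qquad c2^j\ell_j\leq m_j\leq2^j\ell_j. \label{E11}
\end{equation}

We show by induction that, for every even $m\leq m_j$, a packet of frequency $\nu_j$ with $m$ zeros can be produced in a certain time $\tau_j$, all packets involved occupying subintervals of a given interval of length $\ell_j$. For $j=0$, we create a packet of frequency $1$ with gaps $2$ and raise its frequency to $\nu_0$. This needs a length at most $2m_0+4A_0\nu_0\leq\ell_0$ and a time $\tau_0\leq CA_0$.

For the inductive step, divide an interval of length $\ell_{j+1}$ into $k_j$ central cells of length $\ell_j$ and two margins of length $5\varepsilon_{j+1}k_j\ell_j$. A packet of frequency $\nu_{j+1}$, with at most $k_jm_j$ zeros and the smallest allowed gaps, fits in one margin. Indeed, by (\ref{E11}),
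\[
4A_{j+1}\nu_{j+1}+\frac{2k_jm_j}{\nu_{j+1}}\leq4\varepsilon_{j+1}d_{j+1}+\varepsilon_{j+1}k_j\ell_j\leq5\varepsilon_{j+1}k_j\ell_j.
\]
We perform four operations:
\begin{enumerate}
\item Produce packets of frequency $\nu_j$ in all the cells simultaneously.
\item Merge them at frequency $\nu_{j+1}$, and compress the result into the left margin by Lemma \ref{Lmoves}(b).
\item Keeping this packet at rest, produce new packets in the cells, which are empty again.
\item Merge all the packets at frequency $\nu_{j+1}$.
\end{enumerate}
Everything stays in the given interval, since each margin is longer than $2A_{j+1}\nu_{j+1}$. Any even number of zeros up to $m_{j+1}$ is obtained in this way, in time
\[
\tau_{j+1}=2\tau_j+2A_{j+1}+1+\ell_{j+1}/\nu_{j+1}\leq2\tau_j+CA_{j+1}/\varepsilon_{j+1}.
\]
Hence $\tau_J\leq C\Sigma$. Finally, we run the construction of level $J$ in $\lfloor X/\ell_J\rfloor$ cells of $[0,X]$, and merge the results at frequency $\nu_J$. The lemma follows from (\ref{E11}). \qed
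\end{proof}

\begin{pfone}
Let $K=B\,\mathcal C(T)$ and $X=\sqrt K$, where $B\geq1$ is a large constant. The constants $C$ below do not depend on $B$, and $T$ is taken small after $B$ has been fixed. Put $\nu_*=A_*^{p/2}\asymp T^{-q/2}$. From $K\geq BT^{q-2}$ and $N\asymp1/T$ we get
\begin{equation}
A_*\nu_*+N/\nu_*\leq CB^{-1/2}X,\qquad A_*+X/\nu_*\leq CB^{-1/2}KT. \label{E12}
\end{equation}

We shall use Lemma \ref{Lhier} with $M$ depending only on $p$. Let $J$ be the least integer with $c_32^JX\geq2N+2$. Then $2^J\leq C/(TX)$. Also $J\geq1$ for small $T$, because $\mathcal C(T)=o(T^{-2})$. We claim that the $\varepsilon_j$ can be chosen so that, for large $B$,
\begin{equation}
\nu_J\leq\nu_*,\qquad C_3d_J\leq X,\qquad C_3\Sigma\leq KT/8. \label{E13}
\end{equation}
In the first two cases below, $\gamma\in(0,1/2]$ is small and depends only on $p$.
\begin{itemize}
\item If $p<2$, take $\varepsilon_j=2^{-\gamma(J-j)}$. Then $\nu_J=2^J\leq CB^{-1/2}\nu_*$, so $d_J\leq A_*\nu_*$. As $2/p>1$, the terms of $\Sigma$ increase geometrically, and $\Sigma\leq CA_J\leq CA_*$. Now (\ref{E13}) follows from (\ref{E12}).
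\item If $p>2$, take $\varepsilon_j=2^{-\gamma j}$. The terms of $\Sigma$ decrease geometrically, so $\Sigma\leq C2^J$. Since $1+2/p<2$ and $3q/2>1$, we also have $d_J\leq4^J$ and $\nu_J\leq2^{3qJ/2}$. Here $2^J\leq CB^{-1/2}T^{-1/3}$, $X=B^{1/2}T^{-2/3}$ and $KT=BT^{-1/3}$. These relations give (\ref{E13}).
\item If $p=2$, take $\varepsilon_j=1/J$. Then $\nu_J=J2^J$, $d_J=J^34^J$ and $\Sigma\leq2J^32^J$. Moreover, $J\leq C\log(1/T)$ and $2^J\leq CB^{-1/2}T^{-1/3}/\log(1/T)$. So $\nu_J\leq CB^{-1/2}\nu_*$, $d_J\leq CB^{-3/2}X$ and $\Sigma\leq CB^{-3/2}KT$, which gives (\ref{E13}).
\end{itemize}

By Lemma \ref{Lhier}, we reach a packet with $2N+2$ zeros in $[0,X]$. We raise its frequency to $\nu_*$. Then we move its zeros to the points $X(j+1/2)/N$, for $-N-1\leq j\leq N$. This is allowed because $X/N\geq8/\nu_*$ for large $B$, by (\ref{E12}). By (\ref{E12}) and (\ref{E13}), the whole motion $\zeta$ is supported in $[-3X,3X]$, and its duration is at most
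\[
C_3\Sigma+CA_*+1+3X/\nu_*\leq KT/4.
\]
The final packet is bounded by $\mathcal E(A_*)=e^{1/T}$. As $N$ is odd, it equals $(-1)^je^{1/T}$ for $|x/X-j/N|\leq3/(8N)$ and $|j|\leq N$. The function $\bar z(x,t)=\zeta(Xx,Kt)$ satisfies $|\bar z_t-\bar z_{xx}|\leq C_pKG(\bar z)$, so it has all the required properties. \qed
\end{pfone}

\section{Cost of approximate controls}

For the heat equation, the cost of approaching a target of finite Sobolev regularity within distance $\epsilon$ is in general exponential in a power of $1/\epsilon$, see \cite{FZlin}. Proposition \ref{P2} gives a polynomial bound for (\ref{E1}). We make no claim of optimality for this exponent.

\begin{theorem}\label{T2}
Assume {\bf (H$_p$)}, and fix $T>0$ and $y_0,y_d\in H_0^1(\Omega)\cap L^\infty(\Omega)$. There is $C>0$ such that, for all small $\epsilon>0$, some control satisfies
\[
\|y(\cdot,T)-y_d\|_{L^2(\Omega)}\leq\epsilon,\qquad\|u\|_{L^\infty(Q_T)}\leq C\epsilon^{-\kappa}.
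\]
If $(n,p)=(1,2)$, the last bound is to be multiplied by $\log^2(1/\epsilon)$.
\end{theorem}

\begin{proof}
Let $\tau>0$ be small and $z_d=\varphi(y_d)\in H_0^1(\Omega)$. We take $u=0$ until time $T-\tau$, which does not increase $\|y\|_\infty$. The function
\[
\hat z_0=\sum_{\lambda_i\leq1/(4\tau^2)}e^{\lambda_i\tau}\langle z_d,e_i\rangle e_i
\]
has $L^2$ norm at most $e^{1/(4\tau)}\|z_d\|_{L^2}\leq e^{1/\tau}$. Proposition \ref{P2}, applied on $(T-\tau,T)$, gives a control of norm at most $C\,\mathcal C(\tau)$ for which $z(\cdot,T)$ is the projection of $z_d$ on $V_{1/(2\tau)}$. Thus $\|z(\cdot,T)-z_d\|_{L^2}\leq2\tau\|\nabla z_d\|_{L^2}$. Since $\varphi^{-1}$ is Lipschitz, it suffices to take $\tau=c\epsilon$. \qed
\end{proof}

\end{document}
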